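# Model Selection for Generic Contextual Bandits with a Continuum of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection for realizable stochastic contextual bandits whose actions form a $k$-dimensional cube, under an arbitrary unknown context distribution. The nested model classes may be any Lipschitz parametric families definable in an o-minimal structure, which covers standard neural network architectures. We give an algorithm whose expected regret on every instance is $\widetilde O(T^{(2m+2)/(3m+4)})$ plus an instance-dependent constant. Here $m$ is the smaller of $k$ and the number of parameters of the smallest realizable class. No separability or identifiability assumption is needed. The exponent stays below $2/3$ in every dimension, although the worst-case exponent tends to one. We prove that it is optimal for every $m$, already on a single fixed instance and for a learner who knows the class and the context distribution. For piecewise linear classes, including ReLU networks of unknown width and depth, a specialized algorithm attains $\widetilde O(\sqrt T)$.

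## I. Introduction

In a stochastic contextual bandit, a learner repeatedly sees a random context, chooses an action and observes the reward of that action only. The mean reward $f^*$ is modeled by a function class. In model selection the learner is given nested classes $\mathcal F_1\subset\mathcal F_2\subset\cdots$, and must compete with an oracle that knows the smallest class $\mathcal F_{d^*}$ containing $f^*$.

Ghosh, Sankararaman and Ramchandran [1] obtain the oracle's rate up to an additive, instance-dependent cost. Their motivation is the choice of a neural network architecture. For generic classes they need finitely many actions and a separability assumption. For a continuum of actions they treat only linear rewards. We ask what such a guarantee can be when the classes are generic and the actions form a continuum.

**Why the guarantee must depend on the instance.** Uniform oracle guarantees for model selection are impossible in general [3], [4]. With continuous actions even the oracle does badly in the worst case. A small network can hide a narrow bump anywhere in $[0,1]^k$, and this forces regret $T^{(k+1)/(k+2)}$. The bump shrinks as $T$ grows, so this argument says nothing about a fixed instance.

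Contexts make the question delicate. One network can have a bump of a different width at each context, and one context distribution can put mass on arbitrarily narrow bumps. A single instance can therefore contain hard search problems at all scales. We determine how much of this difficulty persists. The answer is the exponent

$$\beta(m)=\frac{2m+2}{3m+4},\qquad \beta(1)=\tfrac47,\quad \beta(2)=\tfrac35,\quad \beta(m)\uparrow\tfrac23 .$$

### A. Our Contributions

*1) An algorithm for generic classes.* We propose Adaptive Shortlist Bandit (`ASB`). It has regret $\widetilde O(T^{\beta(m)})$ plus a constant, where $m=\min\{k,p_{d^*}\}$ and $p_j$ is the number of parameters of $\mathcal F_j$ (Theorem 1). The main step is a structural fact that holds for every context distribution. The unknown parameter splits into a part that can be estimated at the parametric rate and a part that only chooses among boundedly many alternatives at each context.

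*2) A matching lower bound.* For every $m$ we construct one class and one context distribution on which no algorithm has a better exponent (Theorem 2). The class is a small network of ReLU and squaring units. In particular, the $\sqrt T$ guarantee of [1] does not extend to generic classes with continuous actions.

*3) Improved regret with piecewise linear structure.* For pure ReLU networks we recover $\widetilde O(\sqrt T)$ under every context distribution (Theorem 3).

These results are statistical. The algorithms are not computationally efficient, and we give no explicit bound on the additive constants.

### B. Motivating example

Suppose a service chooses a price for each user and models revenue by a network of unknown size. The action is one-dimensional. User features mix discrete and continuous variables, so their law need not have a density. Discretizing the price gives regret $\widetilde O(T^{2/3})$. Our results give $\widetilde O(T^{4/7})$ for any standard architecture and $\widetilde O(\sqrt T)$ for ReLU networks.

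## II. Related work

Model selection for contextual bandits with finitely many actions is studied in [1], [2], [5], with impossibility results in [3]. For continuous actions and Lipschitz rewards, discretization [7] or smoothing [8], combined with a regression-based algorithm such as [6], gives the worst-case exponent $(k+1)/(k+2)$.

Neural bandits have exponential worst-case lower bounds [9], and neural tangent kernel analyses give exponents that tend to one with the dimension [13]. Regret $\widetilde O(\sqrt T)$ after a burn-in period is known for one-layer ReLU networks with separated unit-norm neurons [10], for smooth models with a locally strongly convex loss [11], and for ridge functions [12]. These three results have no contexts and assume a known model class.

| | Regret | Function class | Arms | Contexts |
|---|---|---|---|---|
| [1] | $\widetilde O(\sqrt T)$ | Generic, separable | Finite | Any law |
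| [1] | $\widetilde O(\sqrt T)$ | Sparse linear | Continuum | None |
| [10]–[12] | $\widetilde O(\sqrt T)$ | Special, known | Continuum | None |
| Discretization | $\widetilde O(T^{(k+1)/(k+2)})$ | Generic, known | Continuum | Any law |
| Theorems 1, 2 | $\widetilde O(T^{\beta(m)})$, tight | Tame | Continuum | Any law |
| Theorem 3 | $\widetilde O(\sqrt T)$ | Deep ReLU | Continuum | Any law |

*Table I. Dependence on the horizon. The discretization bound is uniform over instances, whereas ours are not.*

Several ingredients are borrowed. Selecting a class in each epoch by comparing square losses follows [1]. Splitting a class into countably many pieces to improve instance-wise rates appears in active learning [14]. Fixed-instance bandit lower bounds built from widely separated scales appear in [15]. Generic points [21], the Yomdin–Gromov lemma [17] and successive elimination [19] are standard tools.

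## III. Problem formulation

*Setup.* Let $\mathcal X=[0,1]^d$ and $\mathcal A=[0,1]^k$. Contexts $x_t$ are i.i.d. from an unknown Borel probability measure $D$. After seeing $x_t$, the learner plays $a_t\in\mathcal A$ and receives $r_t\in[0,1]$. The law of $r_t$ depends only on $(x_t,a_t)$ and has mean $f^*(x_t,a_t)$. The regret is

$$R(T)=\sum_{t=1}^T\Big[\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big].$$

The learner is given nested classes $\mathcal F_j=\{f_{j,\theta}:\theta\in[0,1]^{p_j}\}$ for $j\le M$, where $M$ may be infinite and $1\le p_1\le p_2\le\cdots$. We drop $j$ when the class is fixed.

We write $|\cdot|$ for the maximum norm. Fix a distribution $\nu$ on the rational points of $\mathcal A$ that gives each of them positive mass. An *exploration round* plays $a_t\sim\nu$. Let $\|\cdot\|_\mu$ be the $L^2$ norm under $\mu=D\otimes\nu$.

## IV. Model selection with a continuum of arms

**Assumption 1 (Realizability).** Some class contains $f^*$.

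Let $d^*$ be the first index for which a member of $\mathcal F_{d^*}$ agrees with $f^*$ for $D$-almost every $x$ and all $a$. We identify $f^*$ with this member, $f_{\theta^*}$.

**Assumption 2 (Tameness).** For each $j$, the map $(\theta,x,a)\mapsto f_{j,\theta}(x,a)\in[0,1]$ is continuous, $L_j$-Lipschitz in $\theta$, and definable in an o-minimal expansion of the real field.

A structure is o-minimal if every subset of $\mathbb R$ described by one of its first-order formulas is a finite union of points and intervals [16]. Polynomials and analytic functions restricted to compact boxes generate such a structure [20]. Assumption 2 therefore covers networks with bounded weights and clipped output that are built from ReLU, max-pooling, products, sigmoid, tanh, GELU and softmax attention.

### A. Warm up: shortlists from exploration

We reduce the problem to finitely many arms by building a shortlist of actions for every context. Random exploration estimates $f^*$ in $L^2(\mu)$, but such an estimate can miss narrow bumps. The following coordinates overcome this.

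Fix a class with parameter cube $\Theta=[0,1]^p$. Let $X_1,X_2,\dots$ be independent contexts, called *anchors*. An object is *definable over* a collection of points if a first-order formula describes it using $+,\times,<$, the map $f$, rational numbers, and coordinates of finitely many of those points.

A *chart* consists of integers $0\le\ell\le e\le p$, an open box $U\subset\mathbb R^e$ with rational corners, and a map $\phi:U\to\Theta$ definable over the anchors. Write $u=(y,w)\in\mathbb R^\ell\times\mathbb R^{e-\ell}$ and $F_u=f_{\phi(u)}$. Define

$$O_x=\{u\in U:\ \text{on some box around }u,\text{ the function }F_{(y,w)}(x,\cdot)\text{ does not depend on }w\}.$$

A chart is *good* if $\phi$ is Lipschitz and there is $u^*=(y^*,w^*)\in U$ with $F_{u^*}=f^*$ such that:

- **(G1)** $u^*\in O_x$ for $D$-almost every $x$;
- **(G2)** for some $c>0$, $\|F_u-f^*\|_\mu\ge c|y-y^*|$ for all $u\in U$.

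By (G2), $n$ exploration rounds determine $y^*$ to accuracy about $n^{-1/2}$. The coordinate $w$ still matters, because the box in (G1) can be arbitrarily small as $x$ varies. However, $O_x$ has bounded complexity, so $w$ leaves only boundedly many alternatives. This gives a shortlist of bounded size with error about $n^{-1/2}$, and hence regret about $T^{2/3}$.

The optimal exponent requires longer lists. With about $J^m$ actions the error falls by a further factor $J$. We then balance the three terms of

$$n+\frac{T}{J\sqrt n}+\sqrt{J^mT}.$$

### B. Algorithm: Adaptive Shortlist Bandit (`ASB`)

Each class has countably many descriptions of charts. Enumerate them in advance so that the $i$-th mentions only the first $i$ anchors. A description that fails to define a chart is skipped.

We use a base algorithm $\mathcal A_{CB}$ as a black box. Given $K$ arms, a finite policy class $\Pi$ and $t$ rounds, it must have expected regret at most $\sqrt{2tK\log|\Pi|}$ against $\Pi$. Exp4 has this property [18, Theorem 18.1].

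**Algorithm 1 (`ASB`).** Epoch $s=1,2,\dots$ has $N=2^s$ rounds. Perform the following steps until the epoch ends.

1. **Select a class.** Explore for $n_0=\lceil\sqrt N\rceil$ rounds. For $j\le\min\{s,M\}$, let $S_j$ be the least average square loss over $\mathcal F_j$, and set
$$\xi_j=\frac4{n_0}+\sqrt{\frac{\log\big(2\cdot8^s(L_jn_0+1)^{p_j}\big)}{2n_0}}.$$
Select the least $j$ with $S_j\le S_i+\xi_i+\xi_j$ for all $i\le\min\{s,M\}$. Put
$$m=\min\{k,p_j\},\quad n=\lceil N^{\beta(m)}\rceil,\quad J=\lceil N^{1/(3m+4)}\rceil,\quad \delta=s/\sqrt n .$$

2. **Build shortlists.** Repeat the following $s$ times with fresh data. Observe $s$ anchors, then explore for $n$ rounds. For each of the first $s$ charts of $\mathcal F_j$:
   - Compute the least-squares estimate $(\hat y,\hat w)$ over a $1/n$-net of $U$ of minimum size.
   - For each $x$, choose $sJ^m$ actions that include an $(s\delta/J)$-optimal action of $F_u(x,\cdot)$ for every $u\in O_x$ with $|y-\hat y|<\delta$. If this is impossible, use copies of the action $0$.

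3. **Play.** Concatenate all the lists, giving $K\le s^3J^m$ actions per context. For each $f$ in a minimum $1/N$-net of $\mathcal F_j$ in the uniform norm, form the policy that maximizes $f$ over the list. Run $\mathcal A_{CB}$ with these policies, treating list positions as arms.

### C. Analysis of `ASB`

Let $\Delta=\inf_{f\in\mathcal F_{d^*-1}}\|f-f^*\|_\mu^2$, with $\Delta=1$ if $d^*=1$.

**Lemma 1 (Model selection).** *We have $\Delta>0$. If $s\ge d^*$ and $\max_{j\le d^*}\xi_j<\Delta/4$, then Step 1 selects $d^*$ with probability at least $1-4^{-s}$.*

**Lemma 2 (Good charts exist).** *For almost every infinite sequence of anchors, $\mathcal F_{d^*}$ has a good chart.*

**Lemma 3 (Short lists exist).** *For every chart with Lipschitz $\phi$ there is $B<\infty$ with the following property. For all $x$, $\hat y$, $\delta>0$ and integers $J\ge1$, some list of at most $BJ^{\min\{k,p\}}$ actions contains a $(B\delta/J)$-optimal action of $F_u(x,\cdot)$ for every $u\in O_x$ with $|y-\hat y|<\delta$.*

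Lemma 2 rests on exchangeability. Adding one context to an infinite i.i.d. sample does not change its law, so it cannot lower the dimension of $\theta^*$ over that sample. This replaces any regularity assumption on $D$.

**Theorem 1 (Regret guarantee).** *Under Assumptions 1 and 2, let $m=\min\{k,p_{d^*}\}$. For every $D$ and all $T\ge2$, `ASB` satisfies*

$$\mathbb E R(T)\le C\sqrt{p_{d^*}}\;T^{\frac{2m+2}{3m+4}}\log^2T+C_{\rm inst},$$

*where $C$ is universal and $C_{\rm inst}<\infty$ depends on the instance and the classes, but not on $T$.*

**Remark 1 (Cost of model selection).** The larger classes, $\Delta$ and $D$ do not enter the leading term. The algorithm knows neither $d^*$ nor $T$. The separability assumption of [1] requires a gap even at the least informative action. Here only the averaged gap $\Delta$ is used, and it is automatically positive.

## V. A matching lower bound

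Take $d=1$ and $k=p=m$, with Bernoulli rewards of mean

$$f_\theta(x,a)=\tfrac12+\tfrac14\Big(x-\|a-\theta\|_2^2-\big(\|a-\theta\|_1-x\big)_+\Big)_+ .\tag{1}$$

This class satisfies Assumption 2. Adding unused coordinates covers every pair $(k,p)$ with minimum $m$.

**Theorem 2.** *For every $m\ge1$ there is a context distribution $D$ with the following property. For every algorithm, even one that knows $D$ and the class (1), there is a dense $G_\delta$ set of parameters $\theta$ for each of which*

$$\mathbb P_\theta\Big(R(T)>T^{\frac{2m+2}{3m+4}}/\log T\Big)>\tfrac12\quad\text{for infinitely many }T.$$

Wide bumps in (1) have quadratic tops, so using them to locate $\theta$ within $\delta$ costs regret of order $\delta^{-2}$. A bump of width $h$ then still has about $(\delta/h)^m$ possible positions. `ASB` balances the same two costs.

**Remark 2 (The additive term cannot be uniform).** Let $D$ be a point mass at $h=T^{-1/(m+2)}$. Then (1) contains about $h^{-m}$ disjoint bumps of height $h/4$. The standard argument [7] gives worst-case regret of order $T^{(m+1)/(m+2)}$, which exceeds $T^{\beta(m)}$ polynomially.

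## VI. Model selection for piecewise linear classes

Theorem 2 shows that $\beta(m)$ is optimal over tame classes as a whole. Particular families can be easier.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and every member of every class is affine in $(x,a)$ on each of finitely many polyhedra covering $\mathcal X\times\mathcal A$. There is an algorithm such that, for every $D$ and all $T\ge2$,*

$$\mathbb ER(T)\le C\sqrt T\log^4T+C_{\rm inst},$$

*with $C$ and $C_{\rm inst}$ of the same kind as in Theorem 1.*

This applies to ReLU networks of unknown width and depth, with no nondegeneracy condition on the weights. The algorithm is given in Appendix G. It uses the fact that some optimal policy consists of finitely many affine maps. After a small linear tilt of the reward, each map becomes a sharp local maximizer. It can then be located within $h$ at regret cost $\widetilde O(1/h)$.

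## VII. Conclusion

For tame classes with continuous actions and arbitrary context distributions, the optimal instance-wise regret exponent is $(2m+2)/(3m+4)$. It is attainable without knowing the class and without separability. Piecewise linear classes admit the exponent $1/2$. Efficient algorithms and explicit bounds on the additive term remain open.

## Appendix

### A. Facts from o-minimal geometry

Fix a class. The structure $(\mathbb R,+,\times,<,f)$ is o-minimal and has countably many formulas. We use the following facts [16, Chapters 3, 4, 6, 7].

**(F1)** A definable set splits into finitely many $C^1$ cells, definable over the same points, on each of which a given definable function is $C^1$. A coordinate projection maps an $e$-dimensional cell onto an open subset of $\mathbb R^e$, with a $C^1$ inverse. Definable sets and maps are Borel.

**(F2)** Definable maps do not increase dimension, and the dimension of a member of a definable family is a definable function of its index. The boundary of a definable subset of $\mathbb R^e$ has dimension less than $e$. In particular, a dense definable subset of a cube has full Lebesgue measure.

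**(F3)** A definable family of nonempty sets has a definable choice function. Thus the lists in Step 2 can be chosen jointly Borel in $x$, $\hat y$ and the anchors.

We also use the cellular form of the Yomdin–Gromov lemma [17].

**(F4)** For every definable family of subsets of a fixed bounded box in $\mathbb R^q$ there is $B_0$ such that each member is the union of the images of at most $B_0$ maps $\psi:(0,1)^q\to\mathbb R^q$. Each $\psi$ is $B_0$-Lipschitz, and its $i$-th coordinate depends only on the first $i$ variables.

Call $u\in\mathbb R^e$ *generic* over a collection of points if it lies in no set of dimension less than $e$ definable over them. By (F2), every set that is definable over those points and contains $u$ is then a neighborhood of $u$. By (F1), every function definable over them and defined at $u$ is $C^1$ near $u$.

### B. Proof of Lemma 1

Each class is compact in the uniform norm, so the infimum defining $\Delta$ is attained. If it were zero, a member of $\mathcal F_{d^*-1}$ would equal $f^*$ for almost every $x$ and all rational $a$. By continuity it would do so for all $a$, contradicting the choice of $d^*$.

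Apply Hoeffding's inequality on a $1/n_0$-net of each class. The net has at most $(L_jn_0+1)^{p_j}$ elements, and the square loss is $2$-Lipschitz. With probability at least $1-s8^{-s}\ge1-4^{-s}$, every tested $j$ satisfies

$$\Big|S_j-\sigma^2-\min_{f\in\mathcal F_j}\|f-f^*\|_\mu^2\Big|\le\xi_j,$$

where $\sigma^2$ is the expected square loss of $f^*$. On this event $d^*$ passes the test. Every $j<d^*$ fails it, since $S_j-S_{d^*}\ge\Delta-\xi_j-\xi_{d^*}>\xi_j+\xi_{d^*}$. ∎

### C. Proof of Lemma 2

Let $X$ and $X'$ be the sequences of odd and even anchors, and let $x\sim D$ be independent of both.

*Step 1: the true parameter is generic.* For a collection $A$ of points, let $e(A)$ be the least dimension of a set that contains $\theta^*$ and is definable over $A$. This is a Borel function of the points, by (F1), (F2) and the countability of formulas.

Clearly $e(X,X',x)\le e(X)$. The two sides have the same law, because $(X,X',x)$ can be relabeled as one i.i.d. sequence. They are therefore equal almost surely. Fix an $X$ for which equality holds for almost every $(X',x)$, and write $e=e(X)$.

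By (F1), $\theta^*$ lies in an $e$-dimensional $C^1$ cell in $\Theta$ that is definable over $X$. Let $\phi_0$ parametrize this cell by an open subset of $\mathbb R^e$, with $\phi_0(v^*)=\theta^*$. Then $v^*$ is almost surely generic over $(X,X',x)$. Otherwise, applying $\phi_0$ would place $\theta^*$ in a set of dimension less than $e$.

*Step 2: choice of coordinates.* For almost every $x$ and every rational $a$, the function $v\mapsto f_{\phi_0(v)}(x,a)$ is $C^1$ near $v^*$. Let $V$ be the smallest linear subspace that contains its gradient at $v^*$ for almost every $x$ and all rational $a$. Put $\ell=\dim V$.

Almost surely there are $\ell$ pairs $z_1,\dots,z_\ell$, each made of a term of $X'$ and a rational action, whose gradients form a basis of $V$. Indeed, as long as the gradients found span a proper subspace of $V$, each new context supplies a gradient outside it with positive probability.

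Put $y_i(v)=f_{\phi_0(v)}(z_i)$. Choose $e-\ell$ coordinates $w$ of $v$ so that $v\mapsto(y,w)$ has invertible derivative at $v^*$. Restrict this map to a small rational box, invert it, and compose with $\phi_0$. On a small rational box $U$ around the image $u^*$ of $v^*$, we obtain a Lipschitz chart with $F_{u^*}=f^*$.

For almost every $x$, the point $u^*$ is generic over $(X,X',x)$. In the new coordinates, $V$ is spanned by the $y$-directions. Hence, at $u^*$:

- (a) $\nabla_wF_u(x,a)=0$ for almost every $x$ and all rational $a$;
- (b) no nonzero vector is orthogonal to $\nabla_yF_u(x,a)$ for $\mu$-almost every $(x,a)$.

*Step 3: (G1).* Fix an $x$ for which genericity and (a) hold. Let $A_u$ be the set of actions at which $\nabla_wF_u(x,a)$ exists and vanishes. The set of $u$ for which $A_u$ is dense in $\mathcal A$ is definable over $(X,X',x)$. It contains $u^*$ by (a), so it contains a box $O$ around $u^*$.

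By (F2), $A_u$ has full measure for each $u\in O$. By Fubini's theorem, for almost every $a$ the Lipschitz function $u\mapsto F_u(x,a)$ has zero $w$-derivative almost everywhere on $O$. It is thus independent of $w$ on $O$. Continuity extends this to every $a$, so $u^*\in O_x$.

*Step 4: (G2).* Suppose (G2) fails on every neighborhood of $u^*$. Then there are $u_i=(y_i,w_i)\to u^*$ with $y_i\ne y^*$ and

$$\|F_{u_i}-f^*\|_\mu/|y_i-y^*|\to0.$$

Pass to a subsequence with $(y_i-y^*)/|y_i-y^*|\to\eta\ne0$. For $\mu$-almost every $(x,a)$, Step 3 lets us replace $w_i$ by $w^*$ for all large $i$. Therefore

$$\frac{F_{u_i}(x,a)-f^*(x,a)}{|y_i-y^*|}\longrightarrow\langle\nabla_yF_{u^*}(x,a),\eta\rangle .$$

By Fatou's lemma the limit vanishes $\mu$-almost everywhere, contradicting (b). Shrinking $U$ to a smaller rational box gives a good chart. ∎

### D. Proof of Lemma 3

Let $L$ be a Lipschitz constant of $u\mapsto F_u$ in the uniform norm. Near any point of $O_x$ we have

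$$\sup_a|F_u(x,a)-F_{u'}(x,a)|\le L|y-y'|.$$

So along a path in $O_x$, the function $F_u(x,\cdot)$ changes by at most $L$ times the length of the path's $y$-component.

Consider the sets

$$Z=\Big\{\Big(a,\frac{y-\hat y}{\delta},w\Big):\ (y,w)\in O_x,\ |y-\hat y|<\delta,\ a\text{ maximizes }F_{(y,w)}(x,\cdot)\Big\}.$$

As $(x,\hat y,\delta)$ varies, they form a definable family inside a fixed bounded box. Order the coordinates with the $a$-block first if $k\le\ell$, and with the $y$-block first otherwise. The first block has $m'=\min\{k,\ell\}\le\min\{k,p\}$ coordinates.

Apply (F4), and write the argument of each map $\psi$ as $(t,\sigma)$ with $t\in(0,1)^{m'}$. Divide $(0,1)^{m'}$ into $J^{m'}$ equal cubes. For each $\psi$ and each cube center $t'$, list the action component of $\psi(t',\sigma_0)$, where $\sigma_0=(\frac12,\dots,\frac12)$. The list has at most $B_0J^{m'}$ actions.

Now let $u\in O_x$ with $|y-\hat y|<\delta$. Together with one of its maximizers, $u$ gives a point $\psi(t,\sigma)\in Z$. Move $t$ along a segment to the nearest center $t'$. This traces a path in $O_x$ from $u$ to some $u'$, and its $y$-component has length at most $B_0\delta/J$. Hence

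$$\sup_a|F_u(x,a)-F_{u'}(x,a)|\le LB_0\delta/J .$$

Next move $\sigma$ along a segment to $\sigma_0$. The first block stays constant. If it is the $a$-block, the action does not change. If it is the $y$-block, the function $F(x,\cdot)$ does not change. In both cases the listed action maximizes $F_{u'}(x,\cdot)$, so it is $(2LB_0\delta/J)$-optimal for $F_u(x,\cdot)$. Take $B=B_0\max\{1,2L\}$. ∎

### E. Proof of Theorem 1

Suppose Step 1 selects $d^*$, and write $p=p_{d^*}$ and $\beta=\beta(m)$. Call a repetition of Step 2 *successful* if, for almost every $x$, its lists contain an $(s\delta/J)$-optimal action of $f^*(x,\cdot)$.

View the anchors of one repetition as the start of an infinite sequence, and condition on that sequence. By Lemma 2 there is a good chart. For all large $s$ it is among the first $s$ charts, and its constant in Lemma 3 satisfies $B\le s$.

The net of $U$ has $O(n^p)$ points, one of them within $1/n$ of $u^*$. The excess square loss has variance at most four times its mean. Bernstein's inequality and a union bound therefore give

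$$\|F_{(\hat y,\hat w)}-f^*\|_\mu^2=O(\log n/n)$$

with probability at least $1-1/n$. Since $\log n=O(s)$, property (G2) yields $|\hat y-y^*|<\delta$ for large $s$. Then (G1) and Lemma 3 show that the repetition is successful.

The conditional success probability thus tends to one for almost every anchor sequence. By dominated convergence, the unconditional probability is at least $3/4$ for all large $s$. The $s$ repetitions are independent, so they all fail with probability at most $4^{-s}$.

The conditions of Lemma 1 also hold for large $s$. Hence, beyond a deterministic instance-dependent index $s_0$, the expected regret of epoch $s$ is at most

$$\underbrace{n_0+s(s+n)}_{\text{exploration}}+\underbrace{\frac{Ns^2}{J\sqrt n}+2}_{\text{list and net}}+\underbrace{\sqrt{2Ns^3J^m\,p\log(L_{d^*}N+1)}}_{\mathcal A_{CB}}+\underbrace{2\cdot4^{-s}N}_{\text{failures}} .$$

Enlarge $s_0$ so that $J^m\le2N^{m/(3m+4)}$ and $\log(L_{d^*}N+1)\le s$. Since

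$$1-\frac1{3m+4}-\frac\beta2=\beta=\frac12\Big(1+\frac m{3m+4}\Big),$$

the bound is at most $C\sqrt p\,s^2N^\beta$. Sum over the epochs that start by round $T$, all of which have $2^s\le T+1$. The epochs up to $s_0$ cost at most $2^{s_0+1}$. ∎

### F. Proof of Theorem 2

*The distribution.* Let $D(\{h_i\})=2^{-i}$ for $i\ge1$, with $h_1=1$. Given $H=h_{i-1}$, put $q=2^{-i}$ and $c=H^2/i$. For an integer $J$, define

$$h=h_i=J^{-(m+2)},\qquad\delta=J^{-(m+1)},\qquad T=T_i=\lfloor cJ^{3m+4}\rfloor,$$

$$\Gamma=qhT/16,\qquad\tau=(m\delta/H)^2 .$$

Choose $J\ge i$ so large that

$$h<H,\qquad qT\ge i,\qquad\tau\le qh/32,\qquad\Gamma>T^{\beta(m)}/\log T.$$

The last condition can be met because $\Gamma/T^{\beta(m)}$ has a positive limit as $J\to\infty$. These choices give

$$\tau T\le\Gamma/2,\qquad\tau\Gamma\le m^2/i,\qquad h^2T\le J^m/i.\tag{2}$$

*Wide bumps.* The regret of action $a$ at context $x$ is $g_\theta(x,a)=\frac14\min\{x,\chi(a-\theta)\}$, where $\chi(v)=\|v\|_2^2+(\|v\|_1-x)_+$. For $x\ge H$, almost everywhere,

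$$\|\nabla\chi(v)\|_2\le2\|v\|_2+\sqrt m\,\mathbf 1\{\|v\|_1\ge H\}\le(2+m/H)\sqrt{\chi(v)} .$$

So $\sqrt{g_\theta}$ is $(m/H)$-Lipschitz in $\theta$ for the Euclidean norm. The optimal reward does not depend on $\theta$. Thus, if $\|\theta-\theta_0\|_2\le\delta$ and $x\ge H$,

$$(f_\theta-f_{\theta_0})^2\le8\tau g_{\theta_0}+2\tau^2,\qquad g_\theta\ge g_{\theta_0}/2-\tau.\tag{3}$$

*Local alternatives.* Fix an algorithm and an interior point $\theta_0$. For large $i$, choose $\theta_1,\dots,\theta_Q$ within Euclidean distance $\delta$ of $\theta_0$, with pairwise $\ell_1$ distances at least $4h$ and $Q\ge c_mJ^m$. Here $c_m>0$ depends only on $m$. The sets $A_l=\{a:\|a-\theta_l\|_1<2h\}$ are disjoint, and for $x\le h$,

$$0\le f_{\theta_l}(x,a)-\tfrac12\le\tfrac h4\mathbf 1\{a\in A_l\}.$$

Define a reference environment with mean $f_{\theta_0}$ on contexts $x\ge H$ and mean $1/2$ on contexts $x\le h$. Put

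$$G_t=\sum_{t'\le t:\ x_{t'}\ge H}g_{\theta_0}(x_{t'},a_{t'}).$$

Stop at round $T$, or earlier once $G_t\ge3\Gamma$. Let $P_0$ and $P_l$ be the laws of the stopped history under the reference environment and under $\theta_l$.

For Bernoulli means in $[\frac12,\frac34]$, the KL divergence is at most six times their squared difference. The chain rule, (3) and (2) give

$$\frac1Q\sum_l\mathrm{KL}(P_0\|P_l)\le6\Big(8\tau(3\Gamma+1)+2\tau^2T+\frac{h^2T}{16Q}\Big)\xrightarrow[i\to\infty]{}0.\tag{4}$$

Let $E_l$ be the event that $G_T\ge3\Gamma$, or that at least $qT/4$ of the first $T$ rounds have $x_t=h$ and $a_t\notin A_l$. The stopped history determines $E_l$. On $E_l$, the regret under $\theta_l$ is at least

$$\min\{3\Gamma/2-\tau T,\ qhT/16\}=\Gamma.$$

Since $qT\to\infty$, with probability tending to one at least $qT/2$ rounds have context $h$. In that case at most one $E_l$ fails, because the $A_l$ are disjoint. Hence $Q^{-1}\sum_lP_0(E_l)\to1$. By (4) and Pinsker's inequality, $Q^{-1}\sum_lP_l(E_l)\to1$.

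*One fixed instance.* Let

$$\Omega_i=\{\theta:\mathbb P_\theta(R(T_i)>T_i^{\beta(m)}/\log T_i)>1/2\}.$$

This set is open. Indeed, at a fixed horizon the law of the history is continuous in $\theta$ in total variation, and the regret is continuous in $\theta$ uniformly over histories.

We have shown that $\Omega_i$ meets any given neighborhood of any interior $\theta_0$ once $i$ is large. So $\bigcup_{i\ge I}\Omega_i$ is open and dense for every $I$. By Baire's theorem, $\bigcap_I\bigcup_{i\ge I}\Omega_i$ is a dense $G_\delta$ set. ∎

### G. Proof of Theorem 3

Let $[a]$ be the coordinatewise projection of $a\in\mathbb R^k$ onto $\mathcal A$. Put $\tilde f(x,a)=f^*(x,[a])-\|a-[a]\|_1$. This function is continuous and piecewise affine, and has the same maximizers as $f^*$. Let $a^*(x)$ be the lexicographically least one.

*Step 1: sharp maxima.* Take a finite hyperplane arrangement on whose faces $\tilde f$ is affine. The graph of $a^*$ is semilinear, by elimination of quantifiers for linear inequalities [16, Chapter 1]. So $\mathcal X$ splits into finitely many relatively open convex polyhedra $P$, on each of which $a^*$ is affine and has its graph inside one face.

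Fix $P$ and a compact $W\subset P$. Over $W$, the graph stays at positive distance from all hyperplanes that do not contain its face. Hence, for all $x\in W$ and all $v$ in a fixed neighborhood of zero,

$$\tilde f(x,a^*(x))-\tilde f(x,a^*(x)+v)=\gamma(v),$$

where $\gamma\ge0$ is continuous, positively homogeneous, piecewise linear and independent of $x$.

The zero set of $\gamma$ is a finite union of polyhedral cones. Its nonzero vectors are lexicographically positive, by the choice of $a^*$. For small rational $\eta>0$, the vector $(1,\eta,\dots,\eta^{k-1})$ therefore has positive inner product with all generators of these cones. By compactness of the unit sphere, a small positive rational multiple $c$ of this vector satisfies $\|c\|_1\le1$ and

$$c_1|v|\le\gamma(v)+\langle c,v\rangle\le c_2|v|\tag{5}$$

for some $c_1,c_2>0$ and all $v$.

*Step 2: patches.* A *patch* consists of:

- affinely independent anchors, with affine hull $E$;
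- the intersection $W$ of $E$ with a finite union of closed rational boxes in $\mathcal X$;
- a rational tilt $c\in\mathbb R^k$, a rational radius $\epsilon\in(0,1]$ and a rational starting point $z_0$.

Here a vector $z$ lists one point of $\mathbb R^k$ for each of these anchors, and $\pi_z:E\to\mathbb R^k$ is its affine interpolation. Enumerate patches as we did charts. Define

$$\Phi(z)=\int_W\big[\tilde f(x,\pi_z(x))-\langle c,\pi_z(x)\rangle\big]\,dD(x).$$

Fix $P$ with $D(P)>0$, and let $E$ be the smallest affine subspace with $D(P\setminus E)=0$. Almost surely, an infinite anchor sequence contains an affine basis of $E$ inside $P$. Let $z^*$ list the values of $a^*$ on this basis.

The set $P\cap E$ is open in $E$, so it is an increasing union of compact sets $W$ of the permitted form. For large enough $W$, the restriction of $D$ to $W$ is not carried by any proper affine subspace of $E$. Then $z\mapsto\int_W|\pi_z|\,dD$ is a norm.

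By (5) and the Lipschitz continuity of $f^*$, there are thus a patch and a finite $\lambda\ge1$ such that $|z_0-z^*|\le\epsilon$ and, whenever $|z-z^*|\le2\epsilon$:

- **(P1)** $\lambda^{-1}|z-z^*|\le\Phi(z^*)-\Phi(z)\le\lambda|z-z^*|$;
- **(P2)** $[\pi_z(x)]$ is $\lambda|z-z^*|$-optimal at every $x\in P\cap E$;
- **(P3)** $\|\pi_z(x)-a^*(x)\|_1\le1$ on $W$.

*Step 3: the algorithm.* In epoch $s$, of length $N=2^s$, select a class as in `ASB`. Put $b=1+\lceil\log s\rceil$. Observe $s$ independent batches of $b$ anchors, and take the first $b$ patches of each batch. Every patch keeps a current point, initially $z_0$. For levels $l=0,1,\dots$, do the following until the epoch ends.

1. At context $x$, list $[\pi_z(x)]$ for the current point $z$ of each patch, using the action $0$ if $x\notin E$. Run $\mathcal A_{CB}$ on this list for $4^l$ rounds, with policies formed as in `ASB`. Let $\hat\pi$ be the uniform mixture of the randomized policies it used.

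2. For each patch, form the grid of spacing $\epsilon2^{-l}/b$ in the cube of radius $\epsilon2^{-l}$ around its current point. Each grid point $z$ defines a trial policy, which plays $[\pi_z(x)]$ on $W$ and follows $\hat\pi$ elsewhere.

3. Test each trial policy in stages $i=0,\dots,l+\lceil\log_2b\rceil$. At stage $i$, play it and $\hat\pi$ for $C_0s4^i$ rounds each, where $C_0$ is a large universal integer. Discard it if its average reward falls below that of $\hat\pi$ by more than $b2^{-l}+2\cdot2^{-i}$.

4. Move each patch to its surviving grid point, if there is one, with the largest last-stage average of
$$r_t-\mathbf 1\{x_t\in W\}\big(\|\pi_z(x_t)-[\pi_z(x_t)]\|_1+\langle c,\pi_z(x_t)\rangle\big).\tag{6}$$

*Step 4: convergence.* Call a batch good if, for every $P$ of positive mass, its first $b$ patches include one as in Step 2 with $b\ge2\lambda(\lambda+2/\epsilon)$. There are finitely many $P$, and $b\to\infty$. So a batch is good with probability at least $3/4$ for large $s$.

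Except with probability $2\cdot4^{-s}$, the selected class is $\mathcal F_{d^*}$ and some batch is good. Fix the corresponding patches of that batch. We show by induction that, at level $l$, each has its current point within $\epsilon2^{-l}$ of its $z^*$.

Under this hypothesis, (P3) places the quantity (6) in $[-3,3]$. Its mean is $\Phi(z)$ plus a term independent of $z$. At most $2N$ averages are computed in the epoch. By Hoeffding's inequality, outside an event of total probability $4^{-s}$, every stage-$i$ reward average is within $2^{-i}$ of its mean. The same holds for the averages of (6) on the fixed patches.

By (P2), each trial policy of a fixed patch has value at least that of $\hat\pi$ minus $b2^{-l}$, so it survives. Some grid point is within $\epsilon2^{-l}/b$ of $z^*$, and the last-stage error is at most $2^{-l}/b$. By (P1), the selected point satisfies

$$|z-z^*|\le\lambda(\lambda\epsilon+2)2^{-l}/b\le\epsilon2^{-l-1}.$$

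This completes the induction.

*Step 5: regret.* Level $l$ starts only if $4^{l-1}\le N$. Condition on a history up to its start on which no failure has occurred. By (P2), the list contains a $b2^{-l}$-optimal action for almost every context. The list has at most $sb$ actions. So the expected suboptimality of $\hat\pi$ is at most

$$\zeta_l=b2^{-l}+2/N+2^{-l}\sqrt{2sb\,p_{d^*}\log(L_{d^*}N+1)}\le s^{1+o(1)}2^{-l},$$

and the run of $\mathcal A_{CB}$ costs at most $4^l\zeta_l$ in expectation.

While the averages are accurate, a trial policy played at stage $i$ has value at least that of $\hat\pi$ minus $b2^{-l}+8\cdot2^{-i}$. Apart from the failure event, testing it therefore has expected cost

$$O\Big(s\sum_{i\le l+\lceil\log_2b\rceil}4^i\big(\zeta_l+b2^{-l}+2^{-i}\big)\Big)\le s^{2+o(1)}2^l .$$

There are at most $sb(2b+1)^{k(d+1)}=s^{1+o(1)}$ trial policies. Summing over levels gives $s^{3+o(1)}\sqrt N$. Class selection and anchors cost $n_0+sb$, and failures cost at most $3\cdot4^{-s}N$.

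For all large $s$ the epoch thus has expected regret at most $s^4\sqrt N$. Summing over epochs, and absorbing the finitely many early ones into $C_{\rm inst}$, proves the theorem. ∎
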